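# Minimax Rates, up to Logarithms, for Factor Augmented Quantile Regression with Idiosyncratic Heteroscedasticity

Claude

*Autonomous unpublished manuscript*

**Abstract.** In factor augmented quantile regression (FAQR), the predictors both measure the latent factors and act on the response. We determine the cost of this double role when the error distribution may depend on an unknown set of $\kappa$ idiosyncratic components, and the other components have an unknown dependence graph of bounded degree. Consider $n$ i.i.d. observations, $d$ sub-Gaussian predictors with pervasive factors, a bounded $s$-sparse coefficient vector, and an $\alpha$-Hölder conditional error density. Let $d$ be polynomial in $n$, $s\le (n\wedge d)^{1/2-c_0}$ and $1\le\kappa\le\min(c_1d,n)$, where $c_1$ is a small constant. We prove that, up to logarithmic factors in the last two terms,
$$
\sqrt{\frac{s\log d}{n}}+d^{-(\alpha+1)/2}+\frac{\sqrt\kappa}{d}\Big(\frac{\kappa}{n}\Big)^{\alpha/(2\alpha+1)}
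$$
is both the minimax estimation rate for the sparse coefficients and the minimax separation rate for testing the adequacy of the factor model. The last term is a nonparametric barrier. If $\kappa$ is any fixed small fraction of $d$, it rules out root-$n$ estimation for $d\le n^{1-c}$, however large $\alpha$ is. The upper bounds use a two-bandwidth correction of the convolution-smoothed score, computed by exhaustive search.

## 1 Introduction

Large panels of predictors are commonly summarized by a few estimated factors, which then enter a regression as though they had been observed. The accuracy of this practice depends on the number of predictors $d$ relative to the sample size $n$. Quantile regression adds a difficulty. A predictor with a zero coefficient at the quantile of interest can still affect the spread of the response. Its noise is then present both in the estimated factors and in the regression error.

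Two lines of work address the error in estimated factors. The first studies plug-in procedures. For least squares, Bai and Ng (2006) show that the error is negligible when $\sqrt n/d\to0$, and Gonçalves and Perron (2014) and Jiang et al. (2025) correct its leading bias. Fan et al. (2024) add sparse idiosyncratic effects, for which they and Beyhum and Striaukas (2024) develop tests. Wang and Shah (2025) reach the rate $\sqrt{s\log d/n}$ in nonlinear mean models when $d\gtrsim n$.

The second line treats the problem as one of measurement error. It includes corrected quantile losses (Wang et al., 2012) and the recovery of a latent distribution from many noisy measurements (Vinayak et al., 2019; Jochmans and Weidner, 2024; Chakraborty and Dunson, 2026). These papers do not consider an unknown subset of measurements whose noise is related to a response.

Recently, Wei et al. (2025) introduced FAQR, together with a convolution-smoothed Lasso and a test of whether the factors alone are adequate. They state the rate $s^{3/2}\sqrt{\log d\log n/n}$. They also point out that their expansion of the test statistic is too crude for calibration, and they propose bootstrap procedures without a validity proof. This leaves open how accurately one can estimate and test in their model, and how the answer depends on the heteroscedasticity that the model allows.

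We answer these questions under Assumptions 1–4 of Section 3. These require pervasive sub-Gaussian factor structure, the growth conditions in the abstract, an $\alpha$-Hölder error density, and bounded-degree dependence outside an unknown set of $\kappa$ predictors. Define
$$
\pi_n(\kappa)=\frac{\sqrt\kappa}{d}\Big(\frac\kappa n\Big)^{\alpha/(2\alpha+1)},\qquad \varrho_n=d^{-(\alpha+1)/2}+\pi_n(\kappa).\tag{1}
$$
Our contributions are the following.

1. **Minimax rate.** The optimal $\ell_2$ error is $\sqrt{s\log d/n}+\varrho_n$, up to logarithmic factors in $\varrho_n$. The first part of $\varrho_n$ is a deconvolution cost of a familiar type. The main finding is the second part, for which we prove both bounds.
2. **Oracle inference.** For a known support of fixed size, the estimator has the same limit as quantile regression with observed factors when $\sqrt n\varrho_n$ tends to zero faster than a certain power of $1/\log n$. This condition is necessary up to logarithms.
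3. **Adequacy test.** We give a test with proved asymptotic level that attains the minimax separation rate, up to the same logarithms.

Several ingredients are borrowed. Unbiased estimation of powers by products goes back to Halmos (1946), and our correction averages polar forms in the sense of Ramshaw (1989). Identification from a majority of valid measurements parallels the treatment of invalid instruments by Kang et al. (2016). The main lower bound reduces the problem to estimating a common location under sparse shifts, a problem studied by Kotekal and Gao (2025). It uses the moment-matching method of Lepski et al. (1999) and Cai and Low (2011).

Section 2 describes the model and the estimator. Section 3 gives the upper and lower bounds, Section 4 treats the adequacy test, and Section 5 discusses limitations. All proofs are in the Supplementary Materials below.

**Notation.** We write $[d]=\{1,\dots,d\}$, $L=\log n$, $\bar n=n\wedge d$ and $p=\lceil\alpha\rceil$. The sub-Gaussian and sub-exponential norms are $\|\cdot\|_{\psi_2}$ and $\|\cdot\|_{\psi_1}$; for a vector we take the supremum over unit linear forms. The norm $\|g\|_{C^\alpha}$ is the largest of $\|g^{(j)}\|_\infty$, $0\le j<p$, and the $(\alpha-p+1)$-Hölder constant of $g^{(p-1)}$. For $x\in\mathbb R^m$ and $U\subset[m]$, $\bar x_U$ is the average of $x$ over $U$. Positive constants $c,C$ may change between lines and depend only on the fixed quantities $\tau,M,\alpha,\Delta,c_0,C_0$ introduced below and on the kernel. Inequalities are asserted for sufficiently large $n$.

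## 2 Factor Augmented Quantile Model with Corrected Convolution Smoothing

### 2.1 Factor Augmented Quantile Regression Model

We observe $n$ i.i.d. copies of $(X,Y)$, where
$$
X=Bf+u,\qquad Y=\mu^*+f^\top\gamma^*+u^\top\beta^*+\varepsilon,\qquad \mathbb P(\varepsilon\le0\mid f,u)=\tau .\tag{2}
$$
The factors $f\in\mathbb R^M$ and the idiosyncratic components $u\in\mathbb R^d$ are latent, and $B$ has rows $b_j^\top$. This is the model of Wei et al. (2025) with an intercept. Put $\varphi^*=\gamma^*-B^\top\beta^*$.

Let $s$ bound the number of nonzero entries of $\beta^*$. Let $\kappa$ bound the number of components $u_j$ that may be related to $\varepsilon$, and let $\Delta$ bound the degree of the dependence graph. Section 3 makes these notions precise. The procedure uses $M,s,\kappa,\Delta,\alpha$ and a bound $C_0$. It does not use the relevant sets, the graph or any of the distributions.

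### 2.2 Estimation

We first form many separate proxies for the factors. We then combine the corresponding residuals into a corrected score, and finally protect this score against the unknown dependence.

#### 2.2.1 Factor Estimation

Reserve $\lceil n/L\rceil$ observations as a pilot sample, and let $\widehat\Sigma_X$ be their second moment matrix of $X$. From now on, $\mathbb P_n$ denotes the average over the remaining observations. Let $(\widehat B,\widehat\Sigma)$ minimize
$$
\|\widehat\Sigma_X-B'B'^\top-\Sigma'\|_{\max}
$$
over $B'\in\mathbb R^{d\times M}$ with row norms at most $C_0$, and symmetric $\Sigma'$ with at most $\kappa+\Delta+1$ nonzero entries per row.

Set $m=\lfloor d/(4MC_0^3)\rfloor$. Choose disjoint $M$-element sets $J_1,\dots,J_m\subset[d]$ successively, each maximizing $|\det\widehat B_J|$ among the unused rows. The factor proxies are
$$
W_l=\widehat B_{J_l}^{-1}X_{J_l},\qquad l\in[m].
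$$
The inverses exist with probability tending to one; otherwise the procedure may be defined arbitrarily. With $q=\lceil\bar n^{1/2}\rceil$, put $\widetilde f=q^{-1}\sum_{l\le q}W_l$, and use the stacked vector $\widetilde Z=(1,\widetilde f,X-\widehat B\widetilde f)$ as an instrument. For $\theta=(\mu,\gamma,\beta)$, each proxy gives a residual
$$
r_l(\theta)=Y-\mu-\gamma^\top W_l-\beta^\top(X-\widehat BW_l).
$$

#### 2.2.2 Corrected Convolution Smoothing

Let $K$ be a real even Schwartz function whose Fourier transform equals one near zero and vanishes outside $[-1,1]$. Put $K_h=h^{-1}K(\cdot/h)$. The quantile score and its convolution-smoothed version (Fernandes et al., 2021) are
$$
\psi(r)=\tau-\mathbb I(r\le0),\qquad \psi_h=\psi*K_h .
$$

Given a graph $\mathcal G$ on $[m]$ and a set $U\subset[m]$, call $(l_1,\dots,l_p)\in U^p$ *admissible* if its entries are distinct and pairwise nonadjacent. For $0\le k\le p$, let $P_k(x)$ be the average of $x_{l_1}\cdots x_{l_k}$ over all admissible tuples, with $P_0=1$. For a smooth function $\phi$ and $r\in\mathbb R^m$, define
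$$
\Lambda_{\mathcal G,U}\phi(r)=\sum_{k=0}^p\frac{\phi^{(k)}(\bar r_U)}{k!}\,P_k(r-\bar r_U\mathbf 1).\tag{3}
$$
The term $k=0$ is the plug-in value. The other terms correct for the noise in $\bar r_U$.

#### 2.2.3 Choice of Bandwidths and the Min–Max Score

Set
$$
t=\kappa+(\Delta+1)(M+4)q,\qquad h=\bar n^{-1/2},\qquad w=\max\{h,(t/n)^{1/(2\alpha+1)}\}.
$$
For a direction $v$, a graph $\mathcal G$ and a set $T\subset[m]$ of discarded proxies, let
$$
S_{\mathcal G,T}(\theta,v)=\mathbb P_n\Big[v^\top\widetilde Z\,\big\{\Lambda_{\mathcal G,T^c}\psi_w(r(\theta))+\Lambda_{\mathcal G,[m]}(\psi_h-\psi_w)(r(\theta))\big\}\Big].
$$
Thus proxies are discarded only in the coarse part $\psi_w$. In the fine part $\psi_h-\psi_w$, searching for them would cost more than keeping them. Our score is
$$
\widehat S(\theta,v)=\min_{(\mathcal G,T)}\ \max_{(\mathcal G',T')}S_{\mathcal G\cup\mathcal G',\,T\cup T'}(\theta,v),\tag{4}
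$$
where the graphs have degrees at most $M\Delta$ and the sets have at most $t$ elements.

Let $\Theta$ consist of the vectors $\theta$ with entries in $n^{-2}\mathbb Z$ such that $\|\beta\|_0\le s$ and $|\mu|,\|\beta\|_2,\|\gamma-\widehat B^\top\beta\|_2\le2C_0$. Let $\mathcal V$ be the set of differences of distinct points of $\Theta$, normalized to unit length. The estimator is
$$
\widehat\theta\in\arg\min_{\theta\in\Theta}\max_{v\in\mathcal V}|\widehat S(\theta,v)|.\tag{5}
$$

## 3 Asymptotic Properties

Fix $\tau\in(0,1)$, $M\ge1$, $\alpha>0$, an integer $\Delta\ge0$ and $c_0\in(0,1/2)$. Fix $C_0$ sufficiently large in terms of $\tau,M,\alpha$, and then $c_1>0$ sufficiently small in terms of $M,C_0$.

**Assumption 1 (Factor model).** We have $\mathbb Ef=0$, $\operatorname{Cov}(f)=I_M$ and $\mathbb E(u\mid f)=0$. The quantities $\|f\|_{\psi_2}$, $\|u\|_{\psi_2}$ and $\max_j\|b_j\|_2$ are at most $C_0$. Also $\lambda_{\min}(B^\top B)\ge d/C_0$, and $\Sigma=\operatorname{Cov}(u)$ satisfies $\lambda_{\min}(\Sigma)\ge1/C_0$.

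**Assumption 2 (Sparsity and growth).** We have $\|\beta^*\|_0\le s$ and $|\mu^*|,\|\beta^*\|_2,\|\varphi^*\|_2\le C_0$. Moreover,
$$
n^{c_0}\le d\le n^{1/c_0},\qquad 1\le s\le\bar n^{1/2-c_0},\qquad 1\le\kappa\le\min(c_1d,n).
$$

**Assumption 3 (Noise density).** The conditional density $g$ of $\varepsilon$ given $(f,u)$ satisfies $\|g\|_{C^\alpha}\le C_0$ and $g(0)\ge1/C_0$ almost surely.

**Assumption 4 (Dependence).** There are a set $N\subset[d]$ with $|N|\le\kappa$ and a graph $\Gamma$ on $[d]$ with degrees at most $\Delta$ such that, for every $j\notin N$,
$$
\mathbb E\{u_j\mid f,\ \varepsilon,\ (u_k:k\ne j,\ k\text{ not adjacent to }j)\}=0 .
$$

Assumption 1 is close to the factor conditions of Fan et al. (2024). For $\alpha=1$, Assumption 3 is the density condition of Wei et al. (2025). Assumption 4 is an additional condition, which quantifies heteroscedasticity. For example, suppose that $u$ is centered, is independent of $f$ and has dependency graph $\Gamma$, and that $\varepsilon=\sigma(f,u_{N_0})\varepsilon_0$ with $\varepsilon_0$ independent of $(f,u)$. Then one can take $N$ to be $N_0$ together with its neighbors. Dependence of $\varepsilon$ on $f$ is not restricted by Assumption 4.

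Let $\mathcal P$ be the class of laws satisfying (2) and Assumptions 1–4. All upper bounds are uniform over $\mathcal P$.

Factors are identified only up to a change of basis. Put
$$
H=\frac1m\sum_l\widehat B_{J_l}^{-1}B_{J_l},\qquad Z=(1,Hf,X-\widehat BHf),\qquad \theta^\circ=(\mu^*,\,H^{-\top}\varphi^*+\widehat B^\top\beta^*,\,\beta^*).
$$
Then $Y=\theta^{\circ\top}Z+\varepsilon$ exactly. Define the tolerance
$$
\bar\varrho_n=\varrho_nL^{p+5}+n^{-1/2}L^{-1}.
$$
The first result shows that (4) reproduces the unsmoothed score of the latent residuals.

**Theorem 3.1.** Under Assumptions 1–4, with probability $1-o(1)$,
$$
\max_{\theta\in\Theta,\,v\in\mathcal V}\Big|\widehat S(\theta,v)-\mathbb P_n\{v^\top\widetilde Z\,\psi(Y-\theta^\top Z)\}\Big|\le\bar\varrho_n .
$$

**Theorem 3.2.** Under Assumptions 1–4, with probability $1-o(1)$,
$$
\|\widehat\beta-\beta^*\|_2\le\|\widehat\theta-\theta^\circ\|_2\le C\Big(\sqrt{\frac{s\log d}n}+\varrho_nL^{p+5}\Big).
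$$

For the next result, the factors are rotated by the pilot-dependent orthogonal matrix of Lemma S1. This does not affect the $\beta$-coordinates of the expansion.

**Theorem 3.3.** Suppose that Assumptions 1–4 hold, that $s$ is fixed, and that a known set $\mathcal S$ of size $s$ contains the support of $\beta^*$. Let $\check\theta$ be defined by (5), with $\beta$ restricted to be supported in $\mathcal S$ in the definitions of $\Theta$ and $\mathcal V$. If $\sqrt n\varrho_nL^{p+5}\to0$, then, on the retained coordinates,
$$
\check\theta-\theta^\circ=\Omega^{-1}\mathbb P_n\{Z^*_{\mathcal S}\psi(\varepsilon)\}+o_{\mathbb P}(n^{-1/2}),
$$
where $Z^*_{\mathcal S}=(1,f,u_{\mathcal S})$ and $\Omega=\mathbb E\{g(0)Z^*_{\mathcal S}Z^{*\top}_{\mathcal S}\}$.

This is the Bahadur representation of quantile regression with observed $f$ and $u$. We next give the matching lower bound.

**Theorem 3.4.** Suppose that $n,d,s,\kappa$ satisfy Assumption 2. There is $c>0$ such that, with
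$$
\underline\rho_n=c\Big(\sqrt{\frac{s\log d}n}+\varrho_nL^{-C_1}\Big),\qquad C_1=\max\{3,(\alpha+1)/2\},
$$
the following statements hold.

1. For every test of $\beta^*=0$ against $\|\beta^*\|_2\ge\underline\rho_n$, the largest type I and type II error probabilities over $\mathcal P$ sum to at least $1-o(1)$.
2. Every estimator $\widetilde\beta$ satisfies $\sup_{\mathcal P}\mathbb P(\|\widetilde\beta-\beta^*\|_2\ge\underline\rho_n/2)\ge1/2-o(1)$.
3. If $\varrho_n\ge2n^{-1/2}$, both statements hold with $c\varrho_nL^{-C_1}$ in place of $\underline\rho_n$, even when $\beta^*$ is known to be supported on its first coordinate.

**Remark 3.1** (Number of predictors required). Up to logarithms, Theorems 3.3 and 3.4 locate the boundary for root-$n$ inference at
$$
d\asymp\max\Big\{n^{1/(\alpha+1)},\ \kappa\,(n/\kappa)^{1/(4\alpha+2)}\Big\}.
$$
For bounded $\kappa$ and $\alpha>1$, this is polynomially smaller than $\sqrt n$, although the cross-sectional dependence is unknown. For $\kappa\asymp d$ we have $\pi_n(\kappa)\asymp n^{-1/2}(n/d)^{1/(4\alpha+2)}$, so almost $n$ predictors are needed.

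The ratio of $\pi_n(\kappa)$ to $\max\{n^{-1/2},d^{-(\alpha+1)/2}\}$ is largest at $n=d^{\alpha+1}$. It exceeds one there exactly when $\kappa>d^{(3\alpha+1)/(4\alpha+1)}$. For a Lipschitz density, bounded $s$ and $\kappa\asymp d$, the minimax rate is, up to logarithms,
$$
d^{-1}\quad\text{for }d\le n^{2/5},\qquad\qquad n^{-1/3}d^{-1/6}\quad\text{for }n^{2/5}\le d\le n .
$$

**Remark 3.2** (Relation to the earlier bound). For $\alpha=1$, the laws used to prove part 3 also satisfy the distributional assumptions of Wei et al. (2025). Their estimation theorem therefore needs a further restriction when $n^{c_0}\le d\le n^{1-c}$.

## 4 Adequacy Test of Factor Model

We test $H_0:\beta^*=0$ with the statistic
$$
T_n=\min_{\theta\in\Theta:\,\beta=0}\ \max_{v\in\mathcal V}|\widehat S(\theta,v)|.
$$
Given the predictors, the indicators $\mathbb I(\varepsilon_i\le0)$ are independent Bernoulli$(\tau)$ variables. Chernozhukov et al. (2009) use this pivot for inference with observed regressors, and Theorem 3.1 lets us use it with latent ones.

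**Pivotal calibration.**

1. Draw independent Bernoulli$(\tau)$ variables $I_i^*$ and form $T_n^*=\max_{v\in\mathcal V}|\mathbb P_n\{v^\top\widetilde Z(\tau-I^*)\}|$.
2. Let $c^*$ be the conditional $(1-a_0)$-quantile of $T_n^*$ given the predictors.
3. Reject $H_0$ when $T_n>c^*+\bar\varrho_n$.

**Theorem 4.1.** Suppose that Assumptions 1–4 hold, and fix $a_0\in(0,1)$. Under $H_0$, the rejection probability is at most $a_0+o(1)$. It is $1-o(1)$ uniformly over alternatives with
$$
\|\beta^*\|_2\ge C\Big(\sqrt{\frac{s\log d}n}+\varrho_nL^{p+5}\Big).
$$

By Theorem 3.4, no test improves this separation rate except by logarithmic factors in $\varrho_n$.

## 5 Discussion

Sparsity of the regression coefficients does not by itself determine the difficulty of FAQR. Predictors that leave the target quantile unchanged, but alter the distribution near it, can impose a polynomial loss in accuracy. The quantity $\pi_n(\kappa)$ measures that loss.

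Our results concern statistical limits. The procedure uses exhaustive search, and we claim neither polynomial running time nor good numerical performance. The logarithmic gap remains open, and the test may be conservative. Other open problems are adaptation to $\kappa$ and $\alpha$, graphs of growing degree, and serially dependent observations.

# Supplementary Materials

We write $G$ for the conditional distribution function of $\varepsilon$ given $(f,u)$, and $Z^*=(1,f,u)$. Assumption 2 gives
$$
\log|\Theta|+\log|\mathcal V|\le CsL,\quad s\le q\le t\le\min(m/4,2n),\quad w\le2,\quad t\le2nw,\quad m^{-1/2}\le Ch .
$$

## S1 Proof of Theorem 3.1

We begin with three lemmas.

**Lemma S1.** With probability $1-o(1)$ over the pilot sample, there is an orthogonal rotation of the factors after which the following hold.

1. $\max_j\|\widehat b_j-b_j\|_2\le CLn^{-1/2}$.
2. $\max_l\|\widehat B_{J_l}^{-1}\|\le C$, and $H_l=\widehat B_{J_l}^{-1}B_{J_l}$ satisfies $\max_l\|H_l-I_M\|\le CLn^{-1/2}$.
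3. For every unit vector $v$ with at most $2s$ nonzero $\beta$-coordinates,
$$\|v^\top(Z-Z^*)\|_{\psi_2}+\|v^\top(\widetilde Z-Z^*)\|_{\psi_2}\le n^{-c}.$$

*Proof.* Bernstein's inequality gives $\|\widehat\Sigma_X-BB^\top-\Sigma\|_{\max}\le CLn^{-1/2}$ with probability $1-o(1)$. By Assumption 4, $(B,\Sigma)$ is feasible. Let $\mathcal D$ be the union of the supports of $\Sigma$ and $\widehat\Sigma$. It has at most $3c_1d$ entries per row, and
$$
|\widehat b_j^\top\widehat b_k-b_j^\top b_k|\le CLn^{-1/2}\qquad\text{for }(j,k)\notin\mathcal D .
$$
Lemma 5.4 of Tu et al. (2016) states that
$$
2(\sqrt2-1)\lambda_{\min}(B^\top B)\min_{O^\top O=I}\|\widehat B-BO\|_{\mathbb F}^2\le\|\widehat B\widehat B^\top-BB^\top\|_{\mathbb F}^2 .
$$
Rotate so that $O=I$ is optimal, and put $E_j=\widehat b_j-b_j$. Splitting the right side according to $\mathcal D$ gives
$$
\frac{0.8\,d}{C_0}\sum_j\|E_j\|_2^2\le\frac{Cd^2L^2}n+12c_1C_0^2d\sum_j\|E_j\|_2^2 .
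$$
For small $c_1$, this yields $\sum_j\|E_j\|_2^2\le CdL^2/n$. Now square the identity
$$
E_j^\top b_k=(\widehat b_j^\top\widehat b_k-b_j^\top b_k)-\widehat b_j^\top E_k
$$
and sum over $k$ with $(j,k)\notin\mathcal D$. The left side is at least $cd\|E_j\|_2^2$, and the right side is at most $CdL^2/n$. This proves part 1.

At each step of the greedy selection, the unused rows of $\widehat B$ have Gram matrix at least $dI_M/(2C_0)$. By the Cauchy–Binet formula, some $M$ of them have squared determinant at least $(2C_0)^{-M}$. The rows are bounded, so part 2 follows.

For part 3, write $v=(v_0,v_\gamma,v_\beta)$. Then
$$
v^\top(Z-Z^*)=\{v_\gamma^\top(H-I)+v_\beta^\top(B-\widehat BH)\}f,\qquad v^\top(\widetilde Z-Z)=(v_\gamma-\widehat B^\top v_\beta)^\top(\widetilde f-Hf).
$$
Both have sub-Gaussian norm at most $C\sqrt s(Ln^{-1/2}+q^{-1/2})$, which is polynomially small. ∎

In all upper bound proofs we condition on such a pilot sample.

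**Lemma S2.** Suppose that $|U|\ge m/2$ and that $\mathcal G$ has degrees at most $2M\Delta$. Put $\nu(x)=|\bar x_U|+\|x_U\|_2/m$.

1. For a polynomial $Q$ of degree at most $p$, the sum $\sum_{k\le p}Q^{(k)}(z)P_k(x-z\mathbf 1)/k!$ does not depend on $z$.
2. $|P_k(x)|\le C\nu(x)^k$.
3. On $\{\bar x_U=0\}$, $P_k$ equals a linear combination of monomials of degree $k$ whose coefficients have absolute sum at most $Cm^{-k/2}$.

*Proof.* The set of admissible tuples is invariant under permutations. Hence $\partial_zP_k(x-z\mathbf 1)=-kP_{k-1}(x-z\mathbf 1)$, and the derivative of the sum in part 1 telescopes to zero.

Write $l\simeq l'$ if the two indices are equal or adjacent. At least half of the tuples in $U^p$ are admissible. Expand their indicator $\prod_{i<i'}\{1-\mathbb I(l_i\simeq l_{i'})\}$. Up to a factor in $[1,2]$, this writes $P_k(x)$ as a signed sum over the graphs on $[p]$. Each term is a product over connected components.

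Call the positions $1,\dots,k$ marked. An isolated position contributes $\bar x_U$ if it is marked, and $1$ otherwise. A component with $a\ge2$ positions, $j$ of them marked, contributes $|U|^{-a}$ times a sum of at most $Cm$ monomials of degree $j$. Its coefficients have absolute sum at most $Cm^{1-a}\le Cm^{-j/2}$. Multiplying over components proves part 3.

Within such a component, each index occupies each position at most $C$ times. If $j\ge1$, the arithmetic–geometric mean inequality bounds the contribution by
$$
Cm^{-a}\sum_{l\in U}|x_l|^j\le C(\|x_U\|_2/m)^j .
$$
If $j=0$, the contribution is bounded. This proves part 2. ∎

**Lemma S3.** Consider at most $e^x$ functions $D$ of one observation, where $x\ge L$. Suppose that each satisfies $\|D\|_{\psi_1}\le A$ and $\mathbb ED^2\le\sigma^2A^2$, with $\sigma^2\ge1/n$. With probability $1-O(1/n)$, all of them satisfy
$$
|(\mathbb P_n-\mathbb E)D|\le CA\big(\sigma\sqrt{x/n}+Lx/n\big).
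$$

*Proof.* Take $A=1$. Splitting at $|D|=2L$ gives, for $k\ge2$,
$$
\mathbb E|D|^k\le\sigma^2(2L)^{k-2}+2^{k+1}k!/n\le Ck!\,\sigma^2(2L)^{k-2}.
$$
Apply Bernstein's inequality under this moment condition, followed by a union bound. ∎

**Proof of Theorem 3.1.**

*Step I: Reduction to graphs and sets that contain the true ones.*

Fix $(\theta,v)$, and put $V=v^\top\widetilde Z$, $e=Y-\theta^\top Z$ and $\varphi=\gamma-\widehat B^\top\beta$. Then $\|V\|_{\psi_2}\le C$, and
$$
r_l(\theta)=e+y_l,\qquad y_l=a_l+\xi_l,\qquad a_l=-\varphi^\top(H_l-H)f,\qquad \xi_l=-\varphi^\top\widehat B_{J_l}^{-1}u_{J_l}.
$$
For every fixed vector $z\in\mathbb R^m$,
$$
\sum_la_l=0,\qquad \|a\|_\infty\le CLn^{-1/2}\|f\|_2,\qquad \|z^\top\xi\|_{\psi_2}\le C\|z\|_2 .\tag{S.1}
$$

Let $A_0$ be the union of $J_1,\dots,J_q$ and the supports of $\beta$, $\beta^*$ and $v_\beta$. Both $V$ and $e$ are functions of $(f,\varepsilon,u_{A_0})$. Let $T_0$ contain those $l$ for which $J_l$ meets $N$, meets $A_0$, or contains a $\Gamma$-neighbor of $A_0$. Let $\mathcal G_0$ join $l\ne l'$ when $\Gamma$ has an edge between $J_l$ and $J_{l'}$. Then $|T_0|\le t$, and $\mathcal G_0$ has degrees at most $M\Delta$. Therefore
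$$
\min_{(\mathcal G,T)}S_{\mathcal G\cup\mathcal G_0,\,T\cup T_0}\le\widehat S\le\max_{(\mathcal G',T')}S_{\mathcal G_0\cup\mathcal G',\,T_0\cup T'} .
$$
It suffices to control $S_{\mathcal G,T}$ uniformly over $\mathcal G\supset\mathcal G_0$ with degrees at most $2M\Delta$ and $T\supset T_0$ with $|T|\le2t$. We treat its two parts together, using this notation:

| Part | $\phi$ | $U$ | $U_0$ | $\eta$ |
|---|---|---|---|---|
| coarse | $\psi_w$ | $T^c$ | $T_0^c$ | $w$ |
| fine | $\psi_h-\psi_w$ | $[m]$ | $[m]$ | $h$ |

*Step II: The bias.*

Let $\Phi(z)=\mathbb E\{\phi(e+z)\mid f,u\}$. Up to translation and reflection, $\Phi'$ is $g*K_w$ in the coarse case and $g*(K_h-K_w)$ in the fine case. Taylor's formula and the vanishing moments of $K$ and $K^{(p)}$ give
$$
\|g*K_\eta-g\|_\infty\le C\eta^\alpha,\quad \|G*K_\eta-G\|_\infty\le C\eta^{\alpha+1},\quad\|(g*K_\eta)^{(p)}\|_\infty\le C\eta^{\alpha-p}.\tag{S.2}
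$$
Hence $\|\Phi^{(p+1)}\|_\infty\le Ch^{\alpha-p}$. A bounded function $F$ with spectrum in $[-1/h,1/h]$ satisfies Bernstein's inequality $\|F'\|_\infty\le\|F\|_\infty/h$. Thus, for $1\le k\le p$,
$$
\|\Phi^{(k)}\|_\infty\le Ch^{1-k}\ \text{ (coarse)},\qquad\|\Phi^{(k)}\|_\infty\le Cw^\alpha h^{1-k}\ \text{ (fine)}.\tag{S.3}
$$

The vector $y$ is a function of $(f,u)$, so
$$
\mathbb E\{\Lambda_{\mathcal G,U}\phi(r)\mid f,u\}=\sum_{k\le p}\Phi^{(k)}(\bar y_U)P_k(y-\bar y_U\mathbf 1)/k! .
$$
Replace $\Phi$ by its Taylor polynomial of degree $p$ at zero. By parts 1 and 2 of Lemma S2, the last sum equals
$$
\sum_{k\le p}\Phi^{(k)}(0)P_k(y)/k!+O\{h^{\alpha-p}\nu(y)^{p+1}\}.
$$
By (S.1), every fixed moment norm of $\nu(y)$ is at most $CLh$. Consequently,
$$
\mathbb E[V\{\Lambda_{\mathcal G,U}\phi(r)-\phi(e)\}]=\sum_{k=1}^p\frac{\mathbb E\{V\phi^{(k)}(e)P_k(y)\}}{k!}+O(L^{p+1}h^{\alpha+1}).\tag{S.4}
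$$

Consider one product $y_{l_1}\cdots y_{l_k}$ in $P_k(y)$, and suppose that $l_i\notin T_0$. For every $j\in J_{l_i}$, the other factors and $V\phi^{(k)}(e)$ are functions of the conditioning variables in Assumption 4. We may therefore delete $\xi_{l_i}$ without changing the expectation. Repeating this replaces $y$ in (S.4) by $y^0$, where $y_l^0=a_l+\xi_l\mathbb I(l\in T_0)$.

By (S.1), every fixed moment norm of $\nu(y^0)$ is at most
$$
CLn^{-1/2}(t/m+m^{-1/2})\ \text{ (coarse)},\qquad C\{L(nm)^{-1/2}+\sqrt t/m\}\ \text{ (fine)}.
$$
Both bounds are at most $CLh$. Condition again on $(f,u)$, and apply (S.3) and part 2 of Lemma S2. The two biases together are at most
$$
CL^{p+1}\Big\{h^{\alpha+1}+\frac{w^\alpha\sqrt t}m+\frac t{m\sqrt n}+\frac1{\sqrt{mn}}\Big\}.\tag{S.5}
$$
By (S.2), replacing $\psi_h(e)$ by $\psi(e)$ adds at most $Ch^{\alpha+1}$.

*Step III: The stochastic error.*

Let $\mathcal E=\{\|f\|_\infty\vee\|u\|_\infty\le L\}$. Its complement has probability at most $Cde^{-cL^2}$, and all variables below have polynomially bounded second moments. Multiplication by $\mathbb I(\mathcal E)$ therefore changes their expectations by $O(1/n)$. With probability $1-o(1)$, it changes none of their sample means. On $\mathcal E$ we have $\|y\|_\infty\le CL$ and $\|a\|_\infty\le CL^2n^{-1/2}$.

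For $\mathbf l\in[m]^k$ with $0\le k\le p$, define
$$
F_{\mathbf l}(z)=m^{-k/2}\phi^{(k)}(e+z)\prod_{i\le k}(y_{l_i}-z).
$$
By part 3 of Lemma S2, $\Lambda_{\mathcal G,U}\phi(r)-\phi(e)$ is a linear combination, with nonrandom coefficients of bounded absolute sum, of variables of two types:

- (a) $F_{\mathbf l}(0)$ with $k\ge1$, and $F_{\mathbf l}(\bar y_{U_0})-F_{\mathbf l}(0)$;
- (b) $F_{\mathbf l}(\bar y_U)-F_{\mathbf l}(\bar y_{U_0})$, which occurs only in the coarse part.

The graph enters only through the coefficients, so no union bound over graphs is needed.

For fixed $(f,u)$, regard such a variable $D$ as a function of $e$, and put $\|D\|_*=\|D\|_\infty+\eta^{-1}\|D\|_{L^1}$. For $k\ge1$ we have $\|\phi^{(k)}\|_*\le C\eta^{-k}$, and $\eta\sqrt m\ge c$. Hence, on $\mathcal E$ and for $|z|,|z'|\le CL$,
$$
\|F_{\mathbf l}(0)\|_*\le\frac{CL^p}{\eta\sqrt m}\quad(k\ge1),\qquad\|F_{\mathbf l}(z)-F_{\mathbf l}(z')\|_*\le\frac{CL^p|z-z'|}\eta\quad(k\ge0).
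$$
Suppose that $\|D\|_*\mathbb I(\mathcal E)$ has sub-Gaussian norm at most $A$. Then $VD\mathbb I(\mathcal E)$ has sub-exponential norm at most $CA$. Since $g$ is bounded, its second moment is at most $C\eta A^2$. Lemma S3 thus applies with $\sigma^2\asymp\eta$.

For type (a), (S.1) and $t\le2n$ allow $A=CL^{p+2}/(\eta\sqrt m)$. There are at most $e^{CsL}$ choices of $(\theta,v,\mathbf l)$, and $s\le\eta n$. The centered sample means are therefore uniformly at most
$$
CL^{p+4}\sqrt{s/(\eta mn)}\le n^{-1/2-c}.
$$

For type (b), write $\bar y_U-\bar y_{U_0}=z^\top y$, where $\|z\|_1\le Ct/m$ and $\|z\|_2\le C\sqrt t/m$. We may take $A=CL^{p+2}\sqrt t/(mw)$. There are at most $e^{CtL}$ choices of $(\theta,v,\mathbf l,T)$, and $t\le2nw$. The uniform bound is
$$
CL^{p+4}\,\frac{t}{m\sqrt{nw}}.\tag{S.6}
$$

Finally, the same argument for $D=\psi_h-\psi$, with $A=C$ and $\eta=h$, gives $CL^2\sqrt{hs/n}\le n^{-1/2-c}$.

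*Step IV: Combining the bounds.*

The choice of $w$ gives
$$
\frac{w^\alpha\sqrt t}m+\frac t{m\sqrt{nw}}\le C\{\pi_n(t)+h^{\alpha+1}\},\qquad\pi_n(t)\le C\{\pi_n(\kappa)+\pi_n(q)\}.
$$
If $(q/n)^{1/(2\alpha+1)}\le h$, then $\pi_n(q)\le h^{\alpha+1}$. Otherwise $\pi_n(q)\le q/(d\sqrt{nh})\le2n^{-1/2}\bar n^{-1/4}$. Also $h^{\alpha+1}\le d^{-(\alpha+1)/2}+n^{-(\alpha+1)/2}$. By (S.5) and (S.6), the total error is at most $CL^{p+4}\varrho_n+n^{-1/2-c}\le\bar\varrho_n$. ∎

## S2 Proofs of Theorems 3.2 and 3.3

**Proof of Theorem 3.2.** Put
$$
S(\theta,v)=\mathbb E\{V\psi(Y-\theta^\top Z)\}=-\mathbb E\big[V\{G((\theta-\theta^\circ)^\top Z)-G(0)\}\big].
$$
The variables $V\psi(Y-\theta^\top Z)$ are uniformly sub-Gaussian. A union bound and Theorem 3.1 give, with probability $1-o(1)$,
$$
\max_{\theta,v}|\widehat S(\theta,v)-S(\theta,v)|\le C\sqrt{s\log d/n}+\bar\varrho_n .\tag{S.7}
$$
Rounding $\theta^\circ$ gives a point $\theta'\in\Theta$ with no larger support and $\|\theta'-\theta^\circ\|_2\le n^{-3/2}$. Thus $\max_v|S(\theta',v)|\le Cn^{-3/2}$.

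For $\theta\ne\theta'$, put $\lambda=\|\theta-\theta'\|_2$, $v=(\theta-\theta')/\lambda$ and $x=v^\top Z$. By Lemma S1, $x$ is uniformly sub-Gaussian and $\mathbb Ex^2\ge c$. The Paley–Zygmund inequality gives $\mathbb P(|x|\ge c)\ge c$. Assumption 3 gives $|G(z)-G(0)|\ge c(|z|\wedge1)$. Since $G$ is monotone,
$$
\mathbb E[x\{G(\lambda x)-G(0)\}]\ge c(\lambda\wedge1).
$$
Replacing the first factor $x$ by $V$ costs at most $Cn^{-c}(\lambda\wedge1)$. Therefore
$$
\max_{v\in\mathcal V}|S(\theta,v)|\ge c(\|\theta-\theta'\|_2\wedge1)-Cn^{-3/2}.\tag{S.8}
$$
Compare the criterion in (5) at $\widehat\theta$ and $\theta'$. Since the right side of (S.7) tends to zero, (S.8) proves the theorem. ∎

**Proof of Theorem 3.3.** The preceding proof applies to the restricted grid, so $\|\check\theta-\theta^\circ\|_2\le C\sqrt{L/n}$ with probability $1-o(1)$. For $\theta$ in this ball, consider on the retained coordinates
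$$
D_\theta=\widetilde Z\psi(Y-\theta^\top Z)-Z^*\psi(\varepsilon).
$$
Its entries have bounded sub-exponential norms. Their second moments are $O(n^{-c})$, by Lemma S1 and the bound on $g$. Lemma S3 gives $(\mathbb P_n-\mathbb E)D_\theta=o_{\mathbb P}(n^{-1/2})$ uniformly over the grid points in the ball.

We also have $|G(z)-G(0)-g(0)z|\le C|z|^{1+(\alpha\wedge1)}$. With Lemma S1, this gives $\mathbb ED_\theta=-\Omega(\theta-\theta^\circ)+o(n^{-1/2})$. By Theorem 3.1, uniformly over these $\theta$ and the restricted directions $v$,
$$
\widehat S(\theta,v)=v^\top\big[\mathbb P_n\{Z_{\mathcal S}^*\psi(\varepsilon)\}-\Omega(\theta-\theta^\circ)\big]+o_{\mathbb P}(n^{-1/2}).
$$
The eigenvalues of $\Omega$ lie in $[c,C]$. Hence the zero of the bracket is within $O_{\mathbb P}(n^{-1/2})$ of $\theta^\circ$, and its nearest grid point has criterion $o_{\mathbb P}(n^{-1/2})$. So does the minimizer $\check\theta$. The restricted directions include all retained coordinate vectors, which proves the expansion. ∎

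## S3 Proof of Theorem 3.4

We construct three pairs of null and alternative laws, or mixtures of laws, whose $n$-sample total variation distance tends to zero.

Throughout, $f\sim N(0,I_M)$ and $\mu^*=0$. For each $k\le M$, exactly $d'=\lfloor d/(2M)\rfloor$ rows of $B$ equal the $k$th coordinate vector. All other rows, including the first, are zero. Let $I$ be the set of rows that load on $f_1$. Unless stated otherwise, $u_1\sim\mathrm{Unif}[-1,1]$, the other $u_j$ are standard normal, and all these variables and $f$ are independent. The graph $\Gamma$ is empty.

Fix a density $g_0$ with bounded derivatives of all orders and $\tau$-quantile zero, which is constant on $[-1,1]$ and satisfies $g_0(y)\ge c/(1+y^2)$. Let $G_0$ be its distribution function.

*Step I: The sparse term.*

This is the usual second moment argument; compare Ingster et al. (2010). Take $\gamma^*=0$ and an independent normal error with variance one and $\tau$-quantile zero. Form $s$ disjoint blocks, each containing $\lfloor d/(3s)\rfloor$ Gaussian coordinates with zero loadings. Under the alternative, choose one coordinate uniformly from each block and give it the coefficient $\delta$, where $2n\delta^2=c_0\log d$.

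The likelihood ratios of two such vectors $\beta,\beta'$ have null inner product
$$
\{(1-\beta^\top\beta')^2-s^2\delta^4\}^{-n/2}\le\exp(2n\beta^\top\beta'+ns^2\delta^4).
$$
Its prior mean is at most $e^{ns^2\delta^4}(1+Csd^{c_0-1})^s=1+o(1)$, by Assumption 2. Hence the chi-square divergence tends to zero, while $\|\beta\|_2\asymp\sqrt{s\log d/n}$.

*Step II: The deconvolution term.*

We use a high-frequency perturbation, as in classical deconvolution (Fan, 1991). Let $\chi_1$ be a real Schwartz function with $\chi_1(0)=1$ and Fourier transform supported in $\{1\le|z|\le2\}$. Put $\eta=\{4(1+d')L\}^{-1/2}$ and $\delta=\eta^{\alpha+1}$.

Under the null, $Y-f_1$ is independent of $(f,u)$ with density $g_0$. Under the alternative, its conditional distribution function is
$$
G_0(y)-A(u_1)\chi_1(y/\eta),\qquad A(u_1)=\frac{G_0(\delta u_1)-\tau}{\chi_1(\delta u_1/\eta)} .
$$
Since $|A(u_1)|\le C\delta$, the perturbation of the density has bounded $C^\alpha$ norm and is at most $C\eta^\alpha/(1+y^2)\le g_0(y)/2$ in absolute value. The conditional $\tau$-quantile is $\delta u_1$. This law belongs to $\mathcal P$, with $\beta_1^*=\delta$ and $N=\{1\}$.

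Given $X$, we know $u_1=X_1$, and $f_1$ is normal with variance $(1+d')^{-1}=4L\eta^2$. The two conditional densities of $Y$ therefore differ in $L^1$ by at most $C\|F\|_{L^1}$, where $F$ is the convolution of $\chi_1'$ with the $N(0,4L)$ density. By the support of the Fourier transform,
$$
\|F\|_{L^1}\le C(\|\widehat F\|_{L^2}+\|\widehat F'\|_{L^2})\le CLe^{-2L}.
$$
The $n$-sample distance is $O(L/n)$, while $\delta\asymp(dL)^{-(\alpha+1)/2}$.

*Step III: The heteroscedasticity term.*

Suppose that $\pi_n(\kappa)\ge\max\{n^{-1/2},d^{-(\alpha+1)/2}\}$, and put $\eta=(\kappa/n)^{1/(2\alpha+1)}\le1$. From
$$
\pi_n(\kappa)=\eta^\alpha\sqrt\kappa/d=\kappa/(d\sqrt{n\eta})
$$
we obtain $\eta\ge d^{-1/2}$ and $\kappa\ge d^{3/4}$. Define
$$
\lambda=\frac1{L\sqrt{n\eta}},\qquad\varpi=\frac\kappa{2d},\qquad\delta=\frac{\varpi\lambda}{\lceil L\rceil^2}.
$$
Then
$$
\lambda\sqrt\kappa=\eta^\alpha/L,\qquad\delta\asymp\pi_n(\kappa)/L^3,\qquad\delta\le\eta^{\alpha+1}/L^3 .\tag{S.9}
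$$

**A family of laws.** Let $\chi_0$ be smooth on $[0,\infty)$, equal to one near zero and to zero on $[1,\infty)$, with integral zero. Set
$$
\chi(y)=\chi_0\{y/(1-\tau)\}\ \text{ for }y\ge0,\qquad\chi(y)=\chi_0(-y/\tau)\ \text{ for }y<0 .
$$
Let $\varepsilon_0\sim g_0$. For every Borel set $E$ not containing zero, the constancy of $g_0$ on $[-1,1]$ gives
$$
\mathbb P\{\chi(\varepsilon_0/\eta)\in E,\ \varepsilon_0\le0\}=\tau\,\mathbb P\{\chi(\varepsilon_0/\eta)\in E\}.
$$
Taking complements gives the same identity for $E=\{0\}$. Thus $\{\varepsilon_0\le0\}$ is independent of $\chi(\varepsilon_0/\eta)$.

Put $\zeta=u_1\chi(\varepsilon_0/\eta)$. For $\omega\in\mathbb R^I$ and $\delta'\in\{0,\delta\}$, let $Q_{\omega,\delta'}$ be the law given by
$$
u_j=\omega_j\zeta+z_j\quad(j\in I),\qquad Y=f_1+\varepsilon_0+\delta'\zeta .
$$
Here the $z_j$ are standard normal, and $f$, $\varepsilon_0$, the $z_j$ and the $u_j$ with $j\notin I$ are independent. The independence just proved gives $\mathbb P(\varepsilon_0\le0\mid f,u)=\tau$. By (S.9), the map $y\mapsto y+\delta'u_1\chi(y/\eta)$ is increasing, and it sends zero to $\delta'u_1$. Hence the conditional $\tau$-quantile of $Y$ is exactly $f_1+\delta'u_1$.

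**Membership in $\mathcal P$.** Suppose that $\|\omega\|_0\le\kappa-1$ and $\|\omega\|_\infty\le2\lambda$. Then $\|\omega\|_2\le2\eta^\alpha/L$. We have $\mathbb E\zeta=\mathbb E(u_1\zeta)=0$ and $\mathbb E\zeta^2\le C\eta$. So Assumption 1 holds, and the absolute row sums of $\Sigma$ are at most $1+C\kappa\lambda^2\eta\le C$. Assumption 4 holds with $N=\{1\}\cup\operatorname{supp}(\omega)$.

The conditional density of $\varepsilon_0$ given $(f,u)$ is proportional to
$$
g_0(y)\exp\big\{u_1\chi(y/\eta)\,\omega^\top u_I-u_1^2\chi(y/\eta)^2\|\omega\|_2^2/2\big\}.
$$
Suppose that $|\omega^\top u_I|\le\eta^\alpha$. In the variable $x=y/\eta$, the exponent is supported in $[-1,1]$, and it and each of its derivatives are $O(\eta^\alpha)$. In the same variable, passing from $\varepsilon_0$ to $Y-f_1$ is the map $x\mapsto x+(\delta'/\eta)u_1\chi(x)$, where $\delta'/\eta=o(\eta^\alpha)$.

The density of $Y-f_1$ is therefore proportional to $g_0(y)+\eta^\alpha k(y/\eta)$, where $k$ is supported in $[-1,1]$ and has uniformly bounded derivatives of each order. The normalizing constant and the density at the quantile lie in $[c,C]$. This verifies Assumption 3 on the event $|\omega^\top u_I|\le\eta^\alpha$.

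The complementary event depends only on $u_N$ and has probability at most $2e^{-cL^2}$. On it, redefine the conditional density of $\varepsilon=Y-f_1-\delta'u_1$ to be $g_0$. The modified law lies in $\mathcal P$, and its $n$-sample distance from $Q_{\omega,\delta'}$ is $o(1)$, uniformly in $\omega$.

**Moving the coefficient into the factor.** Under $Q_{\omega,\delta}$, put $f_1'=f_1+\delta\zeta$. Then
$$
X_j=f_1'+(\omega_j-\delta)\zeta+z_j\quad(j\in I),\qquad Y=f_1'+\varepsilon_0 .
$$
This is the construction of $Q_{\omega-\delta\mathbf 1,0}$, except that $f_1'$ has conditional mean $\delta\zeta$ instead of zero. For the observed samples, it follows that
$$
\mathrm{KL}\big(Q^n_{\omega,\delta},Q^n_{\omega-\delta\mathbf 1,0}\big)\le n\delta^2\mathbb E\zeta^2/2\le Cn\lambda^2\eta=C/L^2 .\tag{S.10}
$$

**Hiding the common shift.** For polynomials $R$ of degree at most $\lceil L\rceil$, Markov's polynomial inequality gives
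$$
|R(0)-R(-\delta)|\le\frac{\delta\lceil L\rceil^2}\lambda\max_{[-\lambda,\lambda]}|R|=\varpi\max_{[-\lambda,\lambda]}|R|.
$$
By the Hahn–Banach and Riesz theorems, the functional $R\mapsto(1-\varpi)\{R(0)-R(-\delta)\}$ is represented by a signed measure $\nu_+-\nu_-$ on $[-\lambda,\lambda]$. Its positive and negative parts have equal masses, at most $\varpi/2$. Add the same point mass to both so that each has mass $\varpi$. Writing $\mathsf D_x$ for the unit mass at $x$, the probability measures
$$
\Pi_0=(1-\varpi)\mathsf D_0+\nu_-,\qquad\Pi_1=(1-\varpi)\mathsf D_{-\delta}+\nu_+
$$
have the same first $\lceil L\rceil$ moments.

Under the null, draw the $\omega_j$ independently from $\Pi_0$ and use $Q_{\omega,0}$. Under the alternative, draw the $\omega_j-\delta$ independently from $\Pi_1$ and use $Q_{\omega,\delta}$. In both cases $\|\omega\|_\infty\le2\lambda$, and $\|\omega\|_0$ is dominated by a binomial variable with mean at most $\kappa/4$. Since $\kappa\to\infty$, conditioning the priors on $\|\omega\|_0\le\kappa-1$ changes them by $o(1)$.

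By (S.10), it remains to compare the mixtures of $Q^n_{\omega,0}$ under the product priors $\Pi_0^{\otimes I}$ and $\Pi_1^{\otimes I}$. Reveal all the values of $f$, $\varepsilon_0$ and $u_{I^c}$; their law does not depend on $\omega$. Let $\boldsymbol\zeta=(\zeta_1,\dots,\zeta_n)$. The columns $j\in I$ are now independent, with sufficient statistics distributed as $N(\omega_j\|\boldsymbol\zeta\|_2,1)$. Markov's inequality gives $\lambda\|\boldsymbol\zeta\|_2\le1$ with probability $1-O(L^{-2})$.

If two mixing laws on $[-1,1]$ have moments $m_k$ and $m_k'$, the Hermite expansion and the Cauchy–Schwarz inequality bound the $L^1$ distance of their Gaussian mixtures by $\{\sum_k(m_k-m_k')^2/k!\}^{1/2}$. The total variation distance of our two mixtures is thus at most
$$
O(L^{-2})+d\Big(\sum_{k>L}4/k!\Big)^{1/2}=o(1).
$$
So $\beta_1^*=0$ cannot be distinguished from $\beta_1^*=\delta\asymp\pi_n(\kappa)/L^3$.

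*Step IV: Conclusion.*

If $\varrho_n<2n^{-1/2}$, Step I gives the testing bound. Otherwise, apply Step II when $d^{-(\alpha+1)/2}\ge\pi_n(\kappa)$, and Step III in the opposite case. This gives separation $c\varrho_nL^{-C_1}$ using only the first coefficient. Taking the larger of this separation and the one in Step I proves part 1. An estimator yields the test that rejects when $\|\widetilde\beta\|_2$ is at least half the separation, which proves parts 2 and 3. ∎

## S4 Proof of Theorem 4.1

Under $H_0$, the grid point $\theta'$ of Section S2 has $\beta=0$. For each observation, $\psi(Y-\theta'^\top Z)\ne\psi(\varepsilon)$ with probability $O(n^{-3/2})$. Theorem 3.1 therefore gives, with probability $1-o(1)$,
$$
T_n\le\max_{v\in\mathcal V}|\mathbb P_n\{v^\top\widetilde Z\psi(\varepsilon)\}|+\bar\varrho_n .
$$
Given the predictors, the maximum on the right has exactly the law of $T_n^*$. This proves the level bound.

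A sub-Gaussian union bound gives $T_n^*\le C\sqrt{s\log d/n}$ with probability $1-o(1)$. Markov's inequality, applied to the conditional exceedance probability, gives the same bound for $c^*$. Every grid point with $\beta=0$ is at distance at least $\|\beta^*\|_2-n^{-3/2}$ from $\theta'$. By (S.7) and (S.8), with probability $1-o(1)$,
$$
T_n\ge c(\|\beta^*\|_2\wedge1)-C\sqrt{s\log d/n}-\bar\varrho_n .
$$
Under the stated separation, with a sufficiently large constant, this exceeds $c^*+\bar\varrho_n$. ∎
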